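# Global Optimization through Annealed Metropolis Sampling under a One-Sided Laplacian Bound

Claude

*Autonomous unpublished manuscript*

**Abstract.** Guarantees for sampling-based global optimization combine a logarithmic Sobolev inequality for the Gibbs measure with a regularity assumption on the potential $U$, usually a Lipschitz gradient. We show that the one-sided bound $\Delta U\le T$ on the Laplacian is enough, and that no derivative has to be evaluated. If the Gibbs measure at inverse temperature $a=\tilde\Theta(d/\varepsilon)$ has log-Sobolev constant $\rho_a$, then simulated annealing with random-walk Metropolis steps finds an $\varepsilon$-minimizer with high probability from $\tilde O(aT/\rho_a)$ function values. Up to logarithmic factors this is optimal, even among algorithms that observe all derivatives of $U$. For $L$-smooth potentials, it replaces the factor $Ld$ in the best known derivative-free bound by $T\le Ld$, and it does not depend on $L$.

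## 1 Introduction

Descent methods applied to a nonconvex potential $U\colon\mathbb R^d\to\mathbb R$ may stop far above its infimum $U^*$. We look instead for a random point $\tilde X$ such that
$$\mathbb P\big(U(\tilde X)-U^*\ge\varepsilon\big)\le\delta .$$
A well-studied approach is to sample from the Gibbs measure $\mu^a\propto e^{-aU}$ with $a$ large (Raginsky et al., 2017). The cost is then governed by the log-Sobolev constant $\rho_a$ of $\mu^a$ and by the regularity of $U$.

Cortild et al. (2025) return the best of several samples, each produced by a high-resolution Langevin algorithm. They assume an $L$-Lipschitz gradient, a Lipschitz Hessian, and finitely many nondegenerate minimizers near which $U$ is $C^6$. Their inverse temperature is of order $\varepsilon^{-2}$. They leave open an explicit constant for it, weaker regularity assumptions, and the analysis of a cooling scheme.

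Better bounds are now known. Naldi et al. (2026) work at $a=\tilde\Theta(d/\varepsilon)$. Chen et al. (2024) observe that constant accuracy in total variation suffices, so any fast sampler can be used. With $\kappa_L=aL/\rho_a$, sampling takes $\tilde O(\kappa_L d^{1/2})$ gradients (Fan et al., 2023), or $\tilde O(\kappa_Ld^{1/5})$ (Chen et al., 2026b). Building on OpenAI (2026), Guo et al. (2026) reduce this to $\kappa_L$ times an arbitrarily small power of the parameters. Zhou and Suzuki (2026) show that sampling needs $\Omega(\kappa_L)$ queries. For function values alone, the best bound we know is that of Chen et al. (2026a), who also treat Hölder gradients.

The table gives the costs at constant success probability, without logarithmic factors. The first two rows suppress the dependence on $L$, and $\chi_0^2$ is the initial chi-squared divergence.

| Reference | Regularity | Oracle | Cost |
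|---|---|---|---|
| Cortild et al. (2025) | Lipschitz gradient and Hessian, nondegenerate minimizers | gradient | $da^2\varepsilon^{-4}\rho_a^{-2}$ |
| Naldi et al. (2026) | Lipschitz gradient, dissipative | gradient | $da^2\varepsilon^{-2}\rho_a^{-2}$ |
| Guo et al. (2026) | Lipschitz gradient | gradient | $aL/\rho_a$, times a small power |
| Chen et al. (2026a) | Lipschitz gradient | value | $(d+\log(1+\chi_0^2))\,aL/\rho_a$ |
| Corollary 4.3 | $\Delta U\le T$ | value | $aT/\rho_a$ |

The trace of the Hessian has been used before to refine complexity bounds. Chen and Gatmiry (2023) use it together with a Lipschitz gradient to analyze the Metropolis-adjusted Langevin algorithm, and Yue et al. (2023) use it in smooth derivative-free optimization. Andrieu et al. (2024) analyze random-walk Metropolis from an isoperimetric profile and a uniform lower bound on the acceptance probability. We have neither at our disposal. A Laplacian bound controls only the *mean* change of $U$ under a proposal, and frequent increases may be balanced by rare, very large decreases. We know of no earlier complexity bound in which regularity enters through $T$ alone.

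### 1.1 Contribution

1. We replace the regularity assumptions of Cortild et al. (2025) by $\Delta U\le T$, and find an $\varepsilon$-minimizer from $\tilde O\big((aT/\rho_a)\log(1/\delta)\big)$ function values. The temperature and the cooling schedule are explicit, and the starting point is arbitrary.
2. We obtain this from a sampler of the same complexity, with polylogarithmic dependence on the accuracy. The main step compares the entropy production of the Metropolis chain with the Fisher information, without any power of $d$.
3. We prove a lower bound that matches up to logarithmic factors, for oracles of every order.

### 1.2 Structure

Section 2 collects the assumptions. Section 3 reduces optimization to sampling, and Section 4 presents the sampler and the main result. Section 5 states the lower bound, and Section 6 concludes. The longer proofs are in the appendix.

## 2 Notation and Assumptions

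The following hold throughout.

- $U$ is locally Lipschitz and bounded below, and $e^{-bU}$ is integrable for some $b>0$.
- We are given a point $x_0$ and a number $D_0>0$ with $U(x_0)-U^*\le D_0$.

For $b>0$, write $V_b=b(U-U^*)$ and $Z(b)=\int e^{-V_b}$. When $Z(b)<\infty$, let $\mu^b=e^{-V_b}/Z(b)$. We identify measures with their densities and set $\|\mu-\nu\|_{\rm TV}=\sup_A|\mu(A)-\nu(A)|$. The letter $G$ denotes a standard Gaussian vector. The letters $c,C$ denote positive absolute constants that may change from line to line.

**Assumption 2.1.** There is $T>0$ such that $\Delta U\le T$ weakly. That is,
$$-\int\langle\nabla U,\nabla\zeta\rangle\le T\int\zeta$$
for every compactly supported Lipschitz function $\zeta\ge0$.

**Remark 2.2.** An $L$-smooth potential satisfies this with $T=Ld$, but $T$ can be much smaller.

- If $U(x)=\frac1n\sum_i\ell_i(\langle w_i,x\rangle)+\frac\lambda2\|x\|^2$ with $\|w_i\|\le1$ and $\ell_i''\le1$, then $T=1+\lambda d$ is admissible, however negative $\ell_i''$ becomes.
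- The assumption is preserved, with the same $T$, by finite minima and by soft minima $-\sigma\log\sum_ie^{-U_i/\sigma}$. Take two quadratics $U_i=\frac12\|x-z_i\|^2$ with $z_1\ne z_2$ and let $\sigma\to0$. Then $L\to\infty$, while $T=d$ and $\rho_a$ stays bounded below.

Let $\operatorname{Ent}_\mu(f)=\int f\log\big(f/\int f\,d\mu\big)\,d\mu$.

**Assumption 2.3** (at inverse temperature $a$). The measure $\mu^a$ is well defined, and for all bounded Lipschitz $g$,
$$\operatorname{Ent}_{\mu^a}(g^2)\le\frac2{\rho_a}\int\|\nabla g\|^2d\mu^a .$$

We use the following standard facts (Bakry et al., 2014, Chapter 5). A log-Sobolev inequality with constant $\rho$ implies the Poincaré inequality $\operatorname{Var}_\mu g\le\rho^{-1}\int\|\nabla g\|^2d\mu$, and Herbst's bound $\mathbb E e^{\langle v,X-\mathbb EX\rangle}\le e^{\|v\|^2/(2\rho)}$ for $X\sim\mu$. It tensorizes, and it holds for $\rho$-strongly log-concave measures. Every probability measure satisfies
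$$\int\psi g^2d\mu\le\operatorname{Ent}_\mu(g^2)+\Big(\int g^2d\mu\Big)\log\int e^{\psi}d\mu. \tag{1}$$

**Lemma 2.4.** Let Assumption 2.1 hold, and let $b>0$.

1. The sublevel sets of $U$ are compact. For all $x\in\mathbb R^d$ and $t,h>0$,
$$\mathbb E\big(t-V_b(x+\sqrt h\,G)\big)_+\ge\big(t-V_b(x)\big)_+-\tfrac12bTh. \tag{2}$$
2. If $V_b(x)\le E$, then $V_b\big(x+\sqrt{d/(bT)}\,G\big)<2E+d$ with probability at least $1/2$. Moreover,
$$Z(b)\ge\tfrac12e^{-d}\big(2\pi d/(bT)\big)^{d/2}.$$
3. If Assumption 2.3 holds at some $a\ge b$, then $Z(b)\le\big(16\pi a/(b\rho_a)\big)^{d/2}$.

The proof is in Appendix A.1. Our complexity parameter is
$$\kappa=aT/\rho_a .$$
Parts 2 and 3 give $d\le32e^2\kappa$. After multiplying $T$ by an absolute constant, we may therefore assume $\kappa\ge3d$. The same two parts give, for $b\le a$,
$$\int e^{V_b/2}d\mu^b=\frac{Z(b/2)}{Z(b)}\le e^{\Lambda},\qquad \Lambda:=\frac d2\log\frac{500\kappa}{d}\in[3,2\kappa]. \tag{3}$$

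## 3 Optimization

We keep the outer procedure of Cortild et al. (2025).

> **Algorithm 1 (Global optimization).** Call an oracle sampler $N$ times independently. Return the sample $\tilde X$ with the smallest value of $U$.

**Theorem 3.1.** Let Assumption 2.1 hold, and let $\varepsilon>0$ and $\delta\in(0,1)$. Suppose that
$$\mu^a(U-U^*\ge\varepsilon)\le1/4, \tag{4}$$
and that the law of the oracle is within $1/4$ of $\mu^a$ in total variation. If $N\ge\log_2(1/\delta)$, then $\mathbb P(U(\tilde X)-U^*\ge\varepsilon)\le\delta$.

Condition (4) holds whenever Assumption 2.3 holds at some $a_0\le a$ and
$$a\varepsilon\ge d\log\frac{500\,aT}{d\rho_{a_0}}+3. \tag{5}$$

**Remark 3.2.** For fixed $a_0$, condition (5) is met at $a=\tilde\Theta(d/\varepsilon)$, even if $\rho_a$ decays exponentially in $a$. Condition (4) also holds at the temperature of Cortild et al. (2025), where $\int(U-U^*)\,d\mu^a\le\varepsilon/6$. The reduction itself is that of Chen et al. (2024). What matters here is that (5) involves only $T$.

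*Proof.* Each sample fails with probability at most $1/2$, so all of them fail with probability at most $2^{-N}$.

For the second claim, Lemma 2.4 gives $Z(a/2)\le Z(a_0/2)\le(32\pi/\rho_{a_0})^{d/2}$. By Markov's inequality and the lower bound on $Z(a)$,
$$\mu^a(U-U^*\ge\varepsilon)\le e^{-a\varepsilon/2}\,\frac{Z(a/2)}{Z(a)}\le e^{-a\varepsilon/2}\Big(\frac{500\,aT}{d\rho_{a_0}}\Big)^{d/2}\le e^{-3/2}<\frac14.\qquad\square$$

## 4 Annealed Metropolis

### 4.1 Fixed-Temperature Study

Fix $b$ with $Z(b)<\infty$. Write $V=V_b$, $\mu=\mu^b$ and $h=1/(bT)$, and let $k$ be the density of $\mathcal N(0,hI)$. The *Metropolis chain* (Metropolis et al., 1953) is updated at the times of a rate-one Poisson process. From $x$ it proposes $y=x+\sqrt h\,G$, which it accepts with probability $\min\{1,e^{V(x)-V(y)}\}$.

The chain is reversible for $\mu$. Let $f_t$ be the density of its law with respect to $\mu$, with $f_0$ bounded. Then $\|f_t\|_\infty\le\|f_0\|_\infty$, and for $t\le t'$,
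$$\operatorname{Ent}_\mu(f_t)-\operatorname{Ent}_\mu(f_{t'})=\int_t^{t'}\mathcal I(f_u)\,du, \tag{6}$$
where the entropy production is
$$\mathcal I(f)=\frac12\iint k(y-x)\min\{\mu(x),\mu(y)\}\,\big(f(x)-f(y)\big)\log\frac{f(x)}{f(y)}\,dx\,dy.$$
To obtain (6), differentiate the entropy of $f_t+\sigma$ and let $\sigma\downarrow0$ by monotone convergence.

The next theorem says that a law with small entropy production is close to a law with small relative Fisher information. It needs no functional inequality.

**Theorem 4.1.** Let Assumption 2.1 hold. Let $f$ be a probability density with respect to $\mu$ such that $\|f\|_\infty\int e^{V/2}d\mu\le e^B$, where $B\ge2$. For every $\xi\in(0,1/2]$, there is a compactly supported Lipschitz function $g$ such that
$$h\int\|\nabla g\|^2d\mu+\int\big(g-\sqrt f\big)^2d\mu\le C\log^4(B/\xi)\,\mathcal I(f)+\xi. \tag{7}$$

The proof is in Appendix A.2. It averages $\sqrt f$ over the proposals that land below a level $t$, weighting each by its depth $t-V(y)$. By (2), the total weight is bounded below even when few proposals are accepted. A Hardy inequality on each sublevel set lets us combine the averages at different levels. Finally, the logarithm in $\mathcal I$ pays for the depth weights.

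Diaconis et al. (2011) split a function into a smooth part and a small remainder to study Metropolis chains on Lipschitz domains. Balasubramanian et al. (2022) developed Fisher information as a measure of progress for non-log-concave sampling. We use both ideas.

### 4.2 Cooling Study

At a fixed temperature, Theorem 4.1 leads to a cost $\tilde O(\kappa+aD_0)$. Simulated annealing (Kirkpatrick et al., 1983) with a doubling schedule removes the second term.

Fix an accuracy $\eta\in(0,1/4]$ and a large absolute constant $C_0$. Set
$$b_j=\min\{a,\ 2^j\cdot80\kappa/D_0\},\qquad J=\min\{j\ge0:b_j=a\},$$
$$\tau=\lceil C_0\,\kappa\log^5(\kappa/\eta)\rceil,\qquad M=\lceil\log_2(4(J+1)/\eta)\rceil .$$
Note that $J\le1+\log_2(1+aD_0/\kappa)$.

A *run from $x$ at $b$* has two steps. Let $E=\min\{80\kappa,bD_0\}$.

1. Draw $Y=x+\sqrt{d/(bT)}\,G$ repeatedly until $b(U(Y)-U(x))\le2E+d$.
2. Follow the Metropolis chain for $\mu^b$ from $Y$ for time $\tau$.

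A run that needs more than $\tau$ draws or more than $2\tau$ proposals is abandoned, and its endpoint is $x$.

> **Algorithm 2 (Annealed Metropolis sampling).**
> 1. For $j=0,\dots,J-1$, make $M$ independent runs from $x_j$ at $b_j$. Let $x_{j+1}$ minimize $U$ among $x_j$ and all the points visited.
> 2. Return the endpoint of one run from $x_J$ at $a$.

**Theorem 4.2.** Let Assumption 2.1 hold, and let Assumption 2.3 hold at $a$. The output of Algorithm 2 has law within $\eta$ of $\mu^a$ in total variation. The algorithm evaluates $U$ at most $1+3\tau(JM+1)$ times.

The proof is in Appendix A.3. No log-Sobolev inequality is assumed at the intermediate temperatures. We can now state the main result.

**Corollary 4.3.** Let Assumption 2.1 hold, and let Assumption 2.3 hold at an inverse temperature $a$ satisfying (4), for instance through (5). Run Algorithm 1 with $N=\lceil\log_2(1/\delta)\rceil$, using Algorithm 2 with $\eta=1/4$ as the oracle. Then
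$$\mathbb P\big(U(\tilde X)-U^*\ge\varepsilon\big)\le\delta,$$
and the number of evaluations of $U$ is at most
$$C\,\kappa\log^5\kappa\,\big(1+J\log(2+J)\big)\,N=\tilde O\Big(\frac{aT}{\rho_a}\log\frac2\delta\Big).$$

*Proof.* Combine Theorems 3.1 and 4.2. $\square$

**Remark 4.4.** Suppose that $U$ is $L$-smooth. Up to logarithmic factors, Corollary 4.3 is never worse than the value-query bound of Chen et al. (2026a), and improves it by a factor of at least $Ld/T$. If $T=O(L)$, it attains with function values the order that Guo et al. (2026) attain with gradients. If $T\ll L$, it improves on their bound too. If $T$ is of order $Ld$ and a gradient costs the same as a value, their bound remains smaller by a factor of nearly $d$.

**Remark 4.5.** The proofs apply Assumption 2.1 only to test functions supported in
$$\big\{U<U^*+C\big(D_0+a^{-1}d\log(\kappa/\eta)\big)\big\};$$
see the end of Appendix A.3. It therefore suffices that $\Delta U\le T$ on this set, so $U$ may grow arbitrarily fast.

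## 5 Lower Bounds

The complexity $\kappa$ cannot be improved beyond logarithmic factors, and derivatives do not help in the worst case.

**Theorem 5.1.** Let $d\ge2$ and $\kappa\ge Cd^2$. There are parameters $T,\rho_1,\varepsilon,D_0$ with $T/\rho_1=\kappa$ and $D_0\le C\log\kappa$, and a finite family of $C^\infty$ potentials, with the following properties.

1. Every member satisfies $U(0)-U^*\le D_0$ and Assumption 2.1. It also satisfies Assumption 2.3 and condition (4) at $a=1$.
2. Suppose that a randomized algorithm queries $U$ and all its derivatives at $q$ points. If on every member it returns a point with $U<U^*+\varepsilon$ with probability at least $1/2$, then $q+1\ge c\kappa/\log^6\kappa$.

By (4), the same bound applies to sampling within total variation $1/4$.

The proof is in Appendix A.4. Like Zhou and Suzuki (2026), we hide most of the mass in a small region. We estimate the log-Sobolev constant through a mixture decomposition and a mean-difference bound, following Chafaï and Malrieu (2010) and Menz and Schlichting (2014).

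## 6 Conclusions

Under a log-Sobolev inequality, an upper bound on the Laplacian is enough for global optimization and for sampling. The worst-case complexity is $aT/\rho_a$ up to logarithmic factors, and a derivative-free annealing scheme attains it. The constant $\rho_a$ may still be exponentially small, as in earlier work. The results are theoretical: we have not optimized the constants or run experiments.

### 6.1 Open Questions

1. Which of the logarithmic factors in Theorem 4.2 are necessary?
2. Can Assumption 2.1 be relaxed to $\Delta U\le T+\beta\|\nabla U\|^2$, the kind of condition used by Chewi and Stromme (2024), with $\beta$ comparable to $a$?
3. How much do gradients help under the intermediate condition $\nabla^2U\preceq LI$?

## A Deferred Proofs

### A.1 Proof of Lemma 2.4

**Part 1.** Write $V=V_b$ and $u=(t-V)_+$. Let $\Phi$ be smooth and convex, with $-1\le\Phi'\le0$ and $\Phi=0$ on a neighborhood of $[t,\infty)$. For smooth compactly supported $\zeta\ge0$,
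$$\int\Phi(V)\Delta\zeta=\int\big\langle\nabla V,\nabla(-\Phi'(V)\zeta)\big\rangle+\int\Phi''(V)\|\nabla V\|^2\zeta\ge-bT\int\zeta .$$
Letting $\Phi$ tend uniformly to $(t-\cdot)_+$ gives $\Delta u\ge-bT$ in distributions. Since $u$ is bounded, we may test this against Gaussians, and obtain $\partial_h\mathbb E\,u(x+\sqrt h\,G)\ge-bT/2$. Integrating in $h$ and using the continuity of $u$ proves (2).

The function $u$ is integrable, so its Gaussian convolutions vanish at infinity. By (2) with $h=1/(bT)$, one of them is at least $1/2$ on $\{V\le t-1\}$. This closed set is therefore compact.

**Part 2.** Let $Y=x+\sqrt{d/(bT)}\,G$. Inequality (2) gives $\mathbb E\min\{V(Y),t\}\le E+d/2$. The first claim follows from Markov's inequality with $t=2E+d$.

Now take for $x$ a minimizer, and $E=0$. The density of $Y$ is at most $(2\pi d/(bT))^{-d/2}$. Hence $\{V<d\}$ has volume at least $\frac12(2\pi d/(bT))^{d/2}$, which gives the bound on $Z(b)$.

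**Part 3.** Write $\rho=\rho_a$, and let $r(x)$ be the distance from $x$ to the mean of $\mu^a$. Averaging Herbst's bound over $v\sim\mathcal N(0,\frac\rho2I)$ gives $\int e^{\rho r^2/4}d\mu^a\le2^{d/2}$. For $s\in(0,1)$, Hölder's inequality then yields
$$\frac{Z(sa)}{Z(a)^s}=\int\big(\mu^ae^{\rho r^2/4}\big)^se^{-s\rho r^2/4}\le2^{sd/2}\Big(\frac{4\pi(1-s)}{s\rho}\Big)^{(1-s)d/2}.$$
Taking $s=1/2$ and using $Z(a)\le Z(a/2)$ gives $Z(a)\le(8\pi/\rho)^{d/2}$. Substituting this back gives $Z(sa)\le(16\pi/(s\rho))^{d/2}$. $\square$

### A.2 Proof of Theorem 4.1

We use the notation of Section 4.1 and write $Z=Z(b)$. The proof goes through the weighted Dirichlet form
$$\mathcal D(\phi)=\iint k(y-x)\min\{\mu(x),\mu(y)\}\,\big(1+|V(x)-V(y)|\big)\big(\phi(x)-\phi(y)\big)^2dx\,dy .$$

**Lemma A.1.** For every bounded measurable $\phi$ and every $H\ge4$, there is a Lipschitz function $g$ supported in $\{V\le H-2\}$ such that
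$$h\int\|\nabla g\|^2d\mu+\int(g-\phi)^2d\mu\le C\log^3H\,\Big(\mathcal D(\phi)+\|\phi\|_\infty^2\,e^{-H/2}\int e^{V/2}d\mu\Big).$$

*Proof.* For a point $x$ and a level $t$, write $s=t-V(x)$. Define the measure
$$\omega(dx,dt)=Z^{-1}e^{-t}\,s\,\mathbf 1_{\{s>1\}}\,dx\,dt .$$

*Step 1: an average at each level.* For $0<t\le H$, let $u_t=(t-V)_+$ and set
$$q_{x,t}(y)=\frac{u_t(y)\,k(y-x)}{(k*u_t)(x)},\qquad F_t(x)=\int\phi\,dq_{x,t},\qquad r_t(x)=\int(\phi-\phi(x))^2dq_{x,t}.$$
For $t>H$, set $F_t=0$ and $r_t=\phi^2$. Each $F_t$ is smooth. We claim that on $\{s>1\}$,
$$(F_t-\phi)^2\le r_t,\qquad h\|\nabla F_t\|^2\le4\log(3H)\,r_t. \tag{8}$$

This is clear for $t>H$, so let $t\le H$. The first inequality is Jensen's. For the second, (2) and $bTh=1$ give
$$(k*u_t)(x)\ge s-\tfrac12\ge\tfrac s2. \tag{9}$$
Since $u_t\le H$, it follows that $q_{x,t}\le2H\,k(\cdot-x)$. For a unit vector $n$, inequality (1) with respect to the Gaussian $k(\cdot-x)$ then gives
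$$\int\frac{\langle n,y-x\rangle^2}{4h}\,q_{x,t}(dy)\le\log(2H)+\log\sqrt2\le\log(3H).$$
Differentiation gives $\nabla F_t(x)=h^{-1}\int(\phi(y)-F_t(x))(y-x)\,q_{x,t}(dy)$. The Cauchy–Schwarz inequality now proves (8).

Next we bound $\mathcal A:=\int r_t(x)\,\omega(dx,dt)$. For any $x$ and $y$,
$$\int_{V(x)}^\infty e^{-t}u_t(y)\,dt\le e^{-\max\{V(x),V(y)\}}\big(1+|V(x)-V(y)|\big).$$
Together with (9), this shows that the levels $t\le H$ contribute at most $2\mathcal D(\phi)$. For the remaining levels,
$$\omega(t>H)\le e^{-H/2}\int e^{t/2}d\omega\le4e^{-H/2}\int e^{V/2}d\mu .$$
It therefore suffices to bound the left side of the lemma by $C\mathcal A\log^3H$.

*Step 2: combining the levels.* Let $\psi(s)=(1-|s-3|)_+$, a probability density on $[2,4]$. Define
$$g(x)=\int\psi\big(t-V(x)\big)F_t(x)\,dt,\qquad v_t=F_{t+1}-F_t .$$
The function $g$ vanishes outside the compact set $\{V\le H-2\}$. It is Lipschitz because $F_t$ and $\nabla F_t$ are uniformly bounded on $\{s>1\}$. Wherever $V$ is differentiable,
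$$\nabla g=\int\psi(s)\nabla F_t\,dt+\nabla V\int_{\{2<s<3\}}v_t\,dt. \tag{10}$$

On $\{2\le s\le4\}$ we have $\mu(dx)\,dt\le e^4\,\omega(dx,dt)$. Jensen's inequality and (8) therefore give
$$\int(g-\phi)^2d\mu\le e^4\mathcal A,\qquad h\int\Big\|\int\psi(s)\nabla F_t\,dt\Big\|^2d\mu\le4e^4\log(3H)\,\mathcal A .$$

*Step 3: the term containing $\nabla V$.* We have $v_t=0$ for $t>H$. For $t\le H$, apply Assumption 2.1 to $\zeta=v_t^2\log\max\{s,1\}$, which is Lipschitz with compact support. With all integrals over $\{x:s>1\}$, we get
$$\int\frac{v_t^2\|\nabla V\|^2}{s}\le\frac1h\int v_t^2\log s+2\int v_t\log s\,\langle\nabla v_t,\nabla V\rangle .$$
By Young's inequality, the last term is at most half the left side plus $2\int s\log^2s\,\|\nabla v_t\|^2$. Since $\log s\le\min\{s,\log H\}$, we obtain the Hardy inequality
$$h\int\frac{v_t^2\|\nabla V\|^2}{s}\le\int s\,\big(2v_t^2+4h\log^2H\,\|\nabla v_t\|^2\big). \tag{11}$$

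On $\{2<s<3\}$ we have $\mu(x)\le3e^3Z^{-1}e^{-t}/s$. Multiplying (11) by $Z^{-1}e^{-t}$ and integrating in $t$ thus gives
$$h\int\|\nabla V\|^2\Big(\int_{\{2<s<3\}}v_t\,dt\Big)^2d\mu\le3e^3\int\big(2v_t^2+4h\log^2H\,\|\nabla v_t\|^2\big)\,d\omega. \tag{12}$$
By (8), on $\{s>1\}$,
$$v_t^2\le2(r_t+r_{t+1}),\qquad h\|\nabla v_t\|^2\le8\log(3H)\,(r_t+r_{t+1}).$$
Shifting $t$ by one shows that $\int r_{t+1}\,d\omega\le e\mathcal A$. So the right side of (12) is at most $C\mathcal A\log^3H$. With (10) and Step 2, this proves the lemma. $\square$

**Lemma A.2.** For every probability density $f$ with respect to $\mu$ and every $S\ge1$,
$$\mathcal D(\sqrt f)\le8S\,\mathcal I(f)+8e^{-S/4}.$$

*Proof.* Fix $x,y$ with $f(x)\ne f(y)$, and write
$$w=|V(x)-V(y)|,\qquad\lambda=|\log f(x)-\log f(y)|,\qquad p=|f(x)-f(y)| .$$
We use the elementary bound $Q:=(\sqrt{f(x)}-\sqrt{f(y)})^2\le p\min\{1,\lambda/4\}$.

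If $w\le S$, then $(1+w)Q\le4Sp\lambda$. If $w>S$ and $\lambda\ge w/2$, then $1+w\le4\lambda$, and the same bound holds. These pairs contribute at most $8S\,\mathcal I(f)$.

For the remaining pairs, $w>S$ and $\lambda<w/2$. By symmetry, suppose $V(y)<V(x)$. Then $Q\le\max\{f(x),f(y)\}\le e^{w/2}f(y)$ and $\min\{\mu(x),\mu(y)\}=e^{-w}\mu(y)$. The integrand of $\mathcal D$ is therefore at most
$$k(y-x)\,(1+w)e^{-w/2}f(y)\mu(y)\le4e^{-S/4}\,k(y-x)f(y)\mu(y).$$
Integrating, and counting both orders of the pair, gives $8e^{-S/4}$. $\square$

*Proof of Theorem 4.1.* Apply the two lemmas with $\phi=\sqrt f$ and
$$S=C_1\log(B/\xi),\qquad H=2B+S. \tag{13}$$
The left side of (7) is at most $C\log^3H\,\big(S\,\mathcal I(f)+e^{-S/4}\big)$. Since $e^{-S/4}\log^3H\le CBe^{-S/8}$, the remainder is at most $\xi$ when $C_1$ is a large absolute constant. For this choice, $S\log^3H\le C\log^4(B/\xi)$. $\square$

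### A.3 Proof of Theorem 4.2

Consider a run from $x$ at $b\le a$, with $V_b(x)\le E=\min\{80\kappa,bD_0\}$. We first ignore the possibility that it is abandoned.

By Lemma 2.4, each initial draw is accepted with probability at least $1/2$. The accepted point has $V_b\le3E+d$. Hence
$$\|f_0\|_\infty\le2\Big(\frac{bT}{2\pi d}\Big)^{d/2}Z(b)\,e^{3E+d}\le2\Big(\frac{8\kappa}d\Big)^{d/2}e^{3E+d}\le e^{3E+\Lambda}.$$
By (3), Theorem 4.1 applies to every $f_t$ with $B=3E+2\Lambda\le244\kappa$. Also $\operatorname{Ent}_{\mu^b}(f_0)\le B$.

**Lemma A.3.** With probability at least $0.64$, such a run visits a point with $V_b\le40\kappa$.

*Proof.* Integrals are with respect to $\mu^b$ unless stated otherwise, and $h=1/(bT)$. We first show that every compactly supported Lipschitz function $g$ satisfies
$$\int V_b\,g^2\le8\kappa\Big(h\int\|\nabla g\|^2+\int g^2\Big). \tag{14}$$

Assumption 2.1 with $\zeta=g^2\mu^b$, followed by Young's inequality, gives
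$$\int g^2\|\nabla V_b\|^2\le2bT\int g^2+4\int\|\nabla g\|^2 ,$$
as in Chewi et al. (2022). Let $m=a/b\ge1$ and $\tilde g=g\sqrt{\mu^b/\mu^a}$. Then
$$\int\|\nabla\tilde g\|^2d\mu^a=\int\Big\|\nabla g+\frac{m-1}2\,g\nabla V_b\Big\|^2\le m^2bT\Big(2h\int\|\nabla g\|^2+\int g^2\Big).$$
Apply (1) under $\mu^a$ to $\tilde g$ and $\psi=V_a/2$. Assumption 2.3, the bound (3), and the identity $mbT/\rho_a=\kappa$ give
$$\frac m2\int V_b\,g^2\le2m\kappa\Big(2h\int\|\nabla g\|^2+\int g^2\Big)+\Lambda\int g^2 .$$
Since $\Lambda\le2\kappa$, this proves (14).

By (6), some time $t\le\tau$ has $\mathcal I(f_t)\le B/\tau$. Apply Theorem 4.1 to $f_t$ with $\xi=1/200$. For $C_0$ large, the left side of (7) is at most $1/100$. Then $\int g^2\le1.21$, and (14) gives $\int V_b\,g^2\le10\kappa$. Hence $\int_{\{V_b>40\kappa\}}g^2\le1/4$. By the triangle inequality in $L^2$,
$$\int_{\{V_b>40\kappa\}}f_t\le\big(\tfrac12+\tfrac1{10}\big)^2=0.36.\qquad\square$$

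**Lemma A.4.** If $b=a$, the endpoint of such a run has law within $\eta/2$ of $\mu^a$ in total variation.

*Proof.* Integrals and norms are with respect to $\mu^a$. Let $f=f_t$ and $\phi=\sqrt f$, and let $g$ be given by Theorem 4.1.

The function $r\mapsto r^2\log r^2-r^2+1$ vanishes at $1$ together with its derivative, and its second derivative is $4+4\log r$. Therefore
$$\operatorname{Ent}(f)\le\int(\phi-1)^2\ell,\qquad\text{where }\ell=2+\log\max\{f,1\}.$$
We have $\ell\le2+B$ and $\int\ell\le\log\int e^\ell\le3$. Write $\phi-1=\bar g+(\phi-g)+\beta$, where $\bar g=g-\int g$ and $\beta=\int g-1$.

By (1), Assumption 2.3 and the Poincaré inequality,
$$\int\bar g^2\ell\le\frac5{\rho_a}\int\|\nabla g\|^2 .$$
Since $\int\phi^2=1$, we have $0\le1-\int\phi\le\operatorname{Var}\phi\le\sqrt{\operatorname{Var}\phi}$. It follows that $|\beta|\le2\|\phi-g\|_2+\sqrt{\operatorname{Var}g}$. Combining these bounds with $1/\rho_a=\kappa h$ and $B\le244\kappa$ gives
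$$\operatorname{Ent}(f)\le C\kappa\Big(h\int\|\nabla g\|^2+\|\phi-g\|_2^2\Big).$$

Choose $\xi=c\eta^2/\kappa$ in (7). Then, for all $t$,
$$\operatorname{Ent}(f_t)\le\theta\,\mathcal I(f_t)+\eta^2/4,\qquad\text{where }\theta=C\kappa\log^4(\kappa/\eta).$$
Integrate over $[t,t+\theta]$, using (6) and the monotonicity of the entropy. This gives
$$\operatorname{Ent}(f_{t+\theta})\le\tfrac12\operatorname{Ent}(f_t)+\eta^2/8 .$$
Thus $\operatorname{Ent}(f_\tau)\le2^{-\lfloor\tau/\theta\rfloor}B+\eta^2/4\le\eta^2/2$ for $C_0$ large. Pinsker's inequality concludes the proof. $\square$

*Proof of Theorem 4.2.* A run started with $V_b(x)\le E$ is abandoned with probability at most $2^{-\tau}+e^{-\tau/3}\le\eta/10$.

We always have $U(x_j)\le U(x_0)$, and $V_{b_0}(x_0)\le80\kappa$. Suppose that $V_{b_j}(x_j)\le80\kappa$. By Lemma A.3, each run of stage $j$ reaches $\{V_{b_j}\le40\kappa\}$ with probability at least $1/2$. Since $b_{j+1}\le2b_j$, we get $V_{b_{j+1}}(x_{j+1})\le80\kappa$ except with probability $2^{-M}$.

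Hence $V_a(x_J)\le80\kappa$ except with probability $J2^{-M}\le\eta/4$. Applying Lemma A.4 conditionally on $x_J$, the total error is at most $\eta/4+\eta/10+\eta/2\le\eta$. There are $JM+1$ runs, each with at most $3\tau$ evaluations. $\square$

Finally, we justify Remark 4.5. At inverse temperature $b$, every test function used above is supported in $\{V_b<H\}$, with $H$ as in (13). In the cooling stages, $H\le C\kappa\le CbD_0$. In the last stage, $H\le C\big(aD_0+d\log(\kappa/\eta)\big)$.

### A.4 Proof of Theorem 5.1

For large absolute constants $C_2$ and $C_3$, chosen in this order, set
$$\varepsilon=2\log(2000\kappa)+2,\quad A=2\varepsilon,\quad R^2=\frac{\kappa}{C_3A^6},\quad\rho_1=\frac1{C_2R^2A^3},\quad T=\kappa\rho_1=\frac{C_3}{C_2}A^3 .$$
Since $\kappa$ is large, so is $R$, and $\log R\le A$.

*The planar potentials.* The disc $B(0,R)\subset\mathbb R^2$ contains $K\ge cR^2$ disjoint closed unit discs. For the center $z$ of one of them, let $p(x)=1/(1-\|x-z\|^2)$. Let $\chi=e^{1-p}$ inside this disc and $\chi=0$ elsewhere. Define the smooth function
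$$W_z(x)=\frac{\|x\|^2}{2R^2}-\log\big(1+e^A\chi(x)\big).$$
We have $\Delta p\le12p^3$, and $r\mapsto\log(1+e^r)$ is convex. So, for $C_3$ large,
$$\Delta W_z\le\frac2{R^2}+\sup_{p\ge1}12p^3\min\{1,e^{A+1-p}\}\le CA^3\le T/2 .$$

*Their log-Sobolev constant.* The Gibbs measure of $W_z$ is $\nu=w\nu_0+(1-w)\nu_1$, where $\nu_0=\mathcal N(0,R^2I)$ and $\nu_1\propto\chi\nu_0$. Both components are $R^{-2}$-strongly log-concave. Since $\int\chi\,d\nu_0\asymp R^{-2}$, the density of $\nu_1$ is at most $C$, and $e^{-A-1}\le w\le1/2$.

Take independent $Y_0\sim\nu_0$ and $Y_1\sim\nu_1$. For $t\in(0,1)$, let $p_t$ be the density of $tY_0+(1-t)Y_1$. We bound $p_t$ in two ways.

- Conditioning on $Y_1$, which has norm at most $R$, and comparing Gaussian densities gives $p_t\le\sqrt e\,t^{-2}\nu_0$.
- For $t\le1/2$, conditioning on $Y_0$ gives
$$p_t(x)\le C\,\mathbb P\big(t\|Y_0\|\ge\|x\|-R\big)\le Ce^{-2(\|x\|-R)_+^2/R^2}\le CR^2\nu_0(x).$$

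Differentiate $\mathbb E\,g(tY_0+(1-t)Y_1)$ in $t$ and apply the Cauchy–Schwarz inequality. We get
$$\Big|\int g\,d\nu_0-\int g\,d\nu_1\Big|\le CR\,\|\nabla g\|_{L^2(\nu_0)}\int_0^1\min\{1/t,R\}\,dt\le CRA\,\|\nabla g\|_{L^2(\nu_0)} .$$
Decomposing the variance along the mixture then gives $\operatorname{Var}_\nu g\le CR^2A^2\int\|\nabla g\|^2d\nu$.

Let $\bar g=g-\int g\,d\nu$. Decomposing the entropy along the mixture gives
$$\operatorname{Ent}_\nu(\bar g^2)\le2R^2\int\|\nabla g\|^2d\nu+\log(1/w)\operatorname{Var}_\nu g .$$
Rothaus' lemma (Bakry et al., 2014, Lemma 5.1.4) states that $\operatorname{Ent}_\nu(g^2)\le\operatorname{Ent}_\nu(\bar g^2)+2\operatorname{Var}_\nu g$. So $\nu$ satisfies a log-Sobolev inequality with constant $\rho_1$ when $C_2$ is large. By (3) in dimension two and Markov's inequality,
$$\nu(W_z-\min W_z\ge\varepsilon-2)\le250\kappa\,e^{-(\varepsilon-2)/2}=1/8. \tag{15}$$

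*The remaining coordinates.* If $n=d-2\ge1$, define on $\mathbb R^n$
$$P(y)=\frac u2+\log\big(1+e^{8n(u-1)}\big),\qquad u=\rho_1\|y\|^2 .$$
This function is nonnegative, $\rho_1$-strongly convex and minimized at $0$. Differentiation gives $\Delta P\le273\rho_1n^2$, which is at most $T/2$ because $\kappa\ge Cd^2$.

Under the Gibbs measure of $P$, the nonnegative variable $\langle y,\nabla P(y)\rangle$ has mean $n$, and it is at least $8n$ on $\{u\ge1\}$. So $u<1$, and hence $P<2$, with probability at least $7/8$.

Set $U_z(x,y)=W_z(x)+P(y)$, omitting $P$ if $d=2$. Then $\Delta U_z\le T$. Assumption 2.3 holds at $a=1$ by tensorization, and (4) follows from (15) and the bound on $P$. We may take $D_0=A+1$. This proves the first claim.

*Counting queries.* We have $W_z(z)\le1/2-A$, whereas $W_z\ge0$ outside the unit disc around $z$. So a successful output must have its first two coordinates in that disc.

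Outside that disc, $U_z$ and all its derivatives agree with those of $\|x\|^2/(2R^2)+P(y)$. Run the algorithm on this reference potential, and choose $z$ independently and uniformly among the $K$ centers. With probability at least $1-(q+1)/K$, neither a query nor the output lies over the chosen disc. In that event, the execution on $U_z$ with the same random seed is identical, and it fails. Therefore
$$q+1\ge K/2\ge c\kappa/\log^6\kappa.\qquad\square$$
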